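# Visibility Is an Exponent: Heavy-Tailed Bandits That Pay Only for the Downside

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Nguyen showed that adaptation to unknown moments in heavy-tailed bandits is governed by a visibility condition on the optimal arm, with constants $(a,q)$. Their benchmark charges each competing arm for both of its tails, and $a$ enters it as a multiplier. We ask whether a learner must pay for the upper tails at all, and find that $a$ then determines an exponent. A monotonicity formula shows that the lower tail of a visible law controls its upper tail up to the moment order $1+1/\sqrt{1+a^2}$, and no further. A regret bound in terms of the competitors' lower partial moments of order $1+\varepsilon$ is attainable if and only if $\varepsilon\le1/\sqrt{1+a^2}$. For nonnegative rewards with arbitrary competitors, the minimax regret in units of the optimal mean is of order $T\min\{1,(K/(qT))^{1/(1+\sqrt{1+a^2})}\}$, with universal constants and no logarithmic factor. We also find the critical exponent throughout the visibility scale. Finally, sufficiently heavy Pareto competitors can be discarded at a cost independent of their gap, which answers a question of Do and Nguyen in the negative.

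## 1 Introduction

A suboptimal arm with heavy tails can delay a learner in two ways. Rare large losses make the arm look better than it is until they occur. Rare large gains, once seen, suggest that still larger ones may follow. Standard guarantees treat the two alike: an arm with gap $\Delta$ and central moment $\sigma^{1+\varepsilon}$ of order $1+\varepsilon\in(1,2]$ is pulled about $(\sigma/\Delta)^{(1+\varepsilon)/\varepsilon}\log T$ times (Bubeck et al., 2013).

When the moments are unknown, this rate needs an assumption (Genalti et al., 2024), and Do and Nguyen (2026) identified it. Let a reward set $E$ have probability $1-p$, omit centered mean $b_E$ and retain variance $v_E$. The optimal law must lie in a class $\mathrm{VCV}(a,q)$, defined by
$$
b_E\le a\sqrt{p\,v_E}\qquad\text{whenever }0<p\le q .
$$
Under this condition their index VT-UCB attains the moment rate of every competitor.

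The condition is one-sided, but the rate is two-sided. *Must a learner pay for the upper tail of a competitor?* The question is sharpest for nonnegative rewards such as revenues, where only the upper tail can be heavy. It then asks what visibility guarantees when nothing is assumed about the other arms. The existing theory gives no rate in this case. For merely integrable competitors it provides a finite coefficient of $\log T$ with no uniform bound.

The answer is determined by
$$
\varepsilon_*=\frac1{\sqrt{1+a^2}},\qquad
\gamma_*=\frac{\varepsilon_*}{1+\varepsilon_*}=\frac1{1+\sqrt{1+a^2}}. \tag{1.1}
$$
Visibility bounds the mean above each level by the variance below it. That variance comes partly from smaller gains, which visibility bounds in turn. Iterating across levels produces a power law whose exponent depends on $a$. An arm whose gains outgrow this power law cannot be the optimal one, so the learner can discard it without estimating its mean.

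### 1.1 Our results

**The critical exponent.** Theorem 3 shows that, on $\mathrm{VCV}(a,q)$, each upper partial moment of order in $(1,1+\varepsilon_*)$ is at most a constant times the corresponding lower partial moment. At order $1+\varepsilon_*$ a weak-type bound holds, and for $a>0$ the moment bound fails. Visibility is stated for laws with only a first moment, but for rewards bounded below it is therefore a higher-moment assumption. The proof exhibits a functional that is monotone in the truncation level.

**Paying only for the downside.** Theorem 4 gives an index whose pull count depends on a competitor only through its gap and its shortfall below the optimal mean. The bound holds at every exponent $\varepsilon\le\varepsilon_*$, and no strategy has such a bound at a larger exponent (Corollary 5). For nonnegative rewards with optimal mean $\mu^\star$, the worst-case coefficient of $\log T$ lies between
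$$
\frac1q\Bigl(\frac{\mu^\star}{32\Delta}\Bigr)^{1+\sqrt{1+a^2}}
\qquad\text{and}\qquad
\frac1q\Bigl(\frac{32\mu^\star}{\Delta}\Bigr)^{1+\sqrt{1+a^2}} .
$$
The exponential gap complexity found by Do and Nguyen is thus a phenomenon of lower tails alone.

**Minimax regret from visibility alone.** For nonnegative rewards, Theorem 6 shows that the minimax value of $R_T/\mu^\star$ is $T\min\{1,(K/(qT))^{\gamma_*}\}$ up to universal constants, for all $a,q,K,T$. The values $a=0,\sqrt3,\sqrt8$ give the rates $T^{1/2},T^{2/3},T^{3/4}$. The learner needs no reward scale. The theorem also determines the cost of not knowing $a$, which is polynomial in $T$.

**The visibility scale.** Theorem 7 extends these results to the classes $\mathcal V_{\bar\varepsilon}(a,q)$. There $\gamma_*$ is the root of $(a\gamma)^{1+\bar\varepsilon}+(1+\bar\varepsilon)\gamma=\bar\varepsilon$.

**Heavier competitors can be cheaper.** For small $q$, a Pareto competitor of index $\alpha\in(1+\varepsilon_*,2)$ costs order $\Delta^{-\alpha/(\alpha-1)}\log T$ pulls. If $\alpha<1+\varepsilon_*$, it costs $O(\log T)$ pulls uniformly in $\Delta$ (Proposition 8). Do and Nguyen asked whether their instance lower bounds extend to every competitor, and this shows that they do not.

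### 1.2 Related work

**Unknown moments.** The closest work is Do and Nguyen (2026), from which we take the model and the visibility classes. They compute visibility ratios for Pareto and regularly varying tails. We prove that every visible law obeys a Pareto bound relative to its lower tail. Their two-sided rates remain better than ours for some competitors, such as Gaussian ones, and Section 4 combines the two guarantees.

With a known moment bound on all arms, the minimax rate is $K^{\varepsilon/(1+\varepsilon)}T^{1/(1+\varepsilon)}$ (Bubeck et al., 2013; Wei and Srivastava, 2021). With an unknown bound it is polynomially worse (Genalti and Metelli, 2026). The truncated non-positivity condition of Genalti et al. (2024) restores the rate up to logarithms, but it excludes every nonnegative optimal law of positive mean. Our trade-off lower bound uses the change of measure of these last two papers and of Hadiji and Stoltz (2023), applied to a new extremal visible law.

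**Self-improving inequalities.** Theorem 3 is an analogue of Gehring's (1973) lemma on reverse Hölder inequalities, whose sharp one-dimensional exponents were found by D'Apuzzo and Sbordone (1990) and Korenovskii (1992). In probability, comparisons between a tail and a truncated variance are known to force polynomial decay (Feller, 1967; Pruitt, 1981). Related ratios govern the positivity of random walks (Kesten and Maller, 1997) and the tightness of Student's statistic (Griffin, 2002). Integrating a differential inequality across scales is classical in this literature. Our formula keeps the exact exponent, allows an arbitrary lower tail, and yields a bounded statistic that can be tested on data.

**Indices and information bounds.** Our first index inverts a betting test (Waudby-Smith and Ramdas, 2024), as the index of Agrawal et al. (2021) does for a known moment constraint. Ramdas (2026) characterizes when the bound of Burnetas and Katehakis (1996) is asymptotically attainable on a general class. We evaluate the worst-case order of that bound under visibility and attain it at every horizon. Our second index has a bonus of order $1/n$, an idea that goes back at least to Bather (1980). Its analysis combines Lundberg's ruin inequality with the device, used by Audibert and Bubeck (2009), of tracking the lowest value of the optimal arm's index.

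## 2 Model, visibility and shortfall

The learner faces $K\ge2$ arms for a known number $T\ge3$ of rounds. Arm $i$ produces i.i.d. integrable rewards $X_{i1},X_{i2},\dots$ with mean $\mu_i$, independently across arms. One arm has the strictly largest mean $\mu^\star$, and the others are *competitors*, with gaps $\Delta_i=\mu^\star-\mu_i$. If $N_i(T)$ is the number of pulls of arm $i$, the regret is $R_T=\sum_i\Delta_i\mathbb E[N_i(T)]$. A strategy is *uniformly efficient* on an instance if $R_T=o(T^\delta)$ for all $\delta>0$. An instance is *nonnegative* if all its rewards are.

We write $x^\pm=\max\{\pm x,0\}$, $\langle x\rangle=\max\{-1,\min\{x,1\}\}$ and $\gamma(\varepsilon)=\varepsilon/(1+\varepsilon)$. For a law with mean $\mu$ and a set $E$ of probability $1-p>0$, put $\mu_E=\mathbb E[X\mid X\in E]$ and
$$
b_E=\mathbb E[(X-\mu)\mathbf 1_{E^c}]=(1-p)(\mu-\mu_E),\qquad
\sigma_{E,\varepsilon}^{1+\varepsilon}=\mathbb E[|X-\mu_E|^{1+\varepsilon}\mathbf 1_E],\qquad v_E=\sigma_{E,1}^2 .
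$$

**Definition 1 (Visibility; Do and Nguyen, 2026).** Let $a\ge0$, $0<q\le1/2$ and $0<\bar\varepsilon\le1$. The class $\mathcal V_{\bar\varepsilon}(a,q)$ consists of the integrable laws with $b_E\le a\,p^{\gamma(\bar\varepsilon)}\sigma_{E,\bar\varepsilon}$ whenever $0<p\le q$ and $\sigma_{E,\bar\varepsilon}<\infty$. We write $\mathrm{VCV}(a,q)=\mathcal V_1(a,q)$.

These classes contain all point masses $\delta_\theta$ and are preserved by increasing affine maps. The *shortfall* and the *downside scale* of a competitor are
$$
s_{i,\varepsilon}=\bigl\|(\mu^\star-X_{i1})^+\bigr\|_{1+\varepsilon},\qquad
\sigma^-_{i,\varepsilon}=\bigl\|(\mu_i-X_{i1})^+\bigr\|_{1+\varepsilon}.
$$
We have $s_{i,\varepsilon}\le\Delta_i+\sigma^-_{i,\varepsilon}$. On a nonnegative instance both quantities are at most $\mu^\star$.

Our learners use visibility only through the following property.

**Definition 2 (Downside domination).** Let $A\ge8$, $0<q\le1/2$ and $0<\kappa\le1$, and put $h(y)=y\min\{1,y/q\}^\kappa$. An integrable law is *$(A,q,\kappa)$-dominated* if, for every $t>0$, the variable $Z=\langle(X-\mu)/t\rangle$ satisfies
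$$
\mathbb E\bigl[2Z-Z^2+A\,h(Z^-)\bigr]\ge0. \tag{2.1}
$$

For $0\le y\le1$ and $0<\varepsilon\le\kappa$,
$$
y^2\le y^{1+\kappa}\le h(y)\le\min\{y,\;q^{-\varepsilon}y^{1+\varepsilon}\}. \tag{2.2}
$$
Let $H(w)=2w-2\langle w\rangle+\langle w\rangle^2$, which equals $w^2$ on $[-1,1]$ and $2w-1$ on $[1,\infty)$. Since $W=(X-\mu)/t$ has mean zero, (2.1) is equivalent to
$$
\mathbb E[H(W)]\le A\,\mathbb E[h(Z^-)]. \tag{2.3}
$$
So at every level $t$, the downside controls both the variance below $t$ and the mean above it.

## 3 The critical exponent

**Theorem 3 (Self-improvement).** Let $a\ge0$ and $0<q\le1/2$, and let $\varepsilon_*$ be given by (1.1).

(i) *Domination.* Every law in $\mathrm{VCV}(a,q)$ is $(8,q,\varepsilon_*)$-dominated.

(ii) *Tails and moments.* For such a law, $Y=X-\mu$ satisfies, for all $t>0$ and $0<\varepsilon<\varepsilon_*$,
$$
\mathbb P[Y>t]\le8q^{-\varepsilon_*}\,\mathbb E\min\bigl\{Y^-/t,\,(Y^-/t)^{1+\varepsilon_*}\bigr\},
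$$
$$
\mathbb E[(Y^+)^{1+\varepsilon}]\le16q^{-\varepsilon_*}\Bigl(\frac1\varepsilon+\frac1{\varepsilon_*-\varepsilon}\Bigr)\mathbb E[(Y^-)^{1+\varepsilon}].
$$

(iii) *Sharpness.* If $a>0$, some nonnegative law in $\mathrm{VCV}(a,q)$ has an infinite moment of order $1+\varepsilon_*$.

*Proof of (i).* Put $\kappa=\varepsilon_*$, so that $\sqrt{1-\kappa^2}=a\kappa$. By rescaling it suffices to treat $t=1$, where $Z=\langle Y\rangle$. Let $J_0=0$ and, for $u>0$,
$$
J_u(y)=\begin{cases}u^{1+\kappa},&|y|\ge u,\\[2pt]
2yu^\kappa-y^2u^{\kappa-1}+4(y^-)^{1+\kappa},&|y|\le u.\end{cases}
$$
The two expressions agree at $y=\pm u$. Hence $u\mapsto J_u(y)$ is continuous and piecewise smooth, with $|\partial_uJ_u|\le2u^\kappa$. Write
$$
p(u)=\mathbb P[|Y|>u],\qquad V(u)=\mathbb E[Y^2\mathbf 1_{\{|Y|\le u\}}],\qquad b(u)=-\mathbb E[Y\mathbf 1_{\{|Y|\le u\}}].
$$
By Fubini's theorem, $F(u)=\mathbb E[J_u(Y)]$ is locally absolutely continuous. For almost every $u$, the arithmetic–geometric mean inequality gives
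$$
\begin{aligned}
F'(u)&=u^{\kappa-1}\Bigl[(1+\kappa)\,u\,p(u)+(1-\kappa)\frac{V(u)}u-2\kappa\, b(u)\Bigr]\\
&\ge2\kappa u^{\kappa-1}\Bigl[a\sqrt{p(u)V(u)}-b(u)\Bigr].
\end{aligned} \tag{3.1}
$$
The set $E=\{|Y|\le u\}$ has $b_E=b(u)$ and $v_E\le V(u)$, and $b(u)=0$ if $p(u)=0$. So the last bracket is nonnegative whenever $p(u)\le q$. With $u_0=\min\{1,\inf\{u\ge0:p(u)\le q\}\}$, we obtain $F(1)\ge F(u_0)$.

We claim that $F(u_0)\ge-3\,\mathbb E[h(Z^-)]$. This is clear if $u_0=0$. Otherwise $\mathbb P[|Y|\ge u_0]\ge q$. Since $J_u(y)\ge-3u^\kappa y^-$ for $|y|<u$,
$$
F(u_0)\ge-\mathbb E\bigl[u_0^\kappa(3Z^--qu_0)\bigr].
$$
For $u,y\in[0,1]$, the quantity $u^\kappa(3y-qu)$ is at most $3y$. If $y>0$ and $v=qu/y$, it also equals $y(y/q)^\kappa v^\kappa(3-v)$. The factor $v^\kappa(3-v)$ is at most $3$ for $v\le1$ and at most $9/4$ for $v\ge1$. The quantity is therefore at most $3h(y)$, which proves the claim.

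Finally, $F(1)=\mathbb E[2Z-Z^2+4(Z^-)^{1+\kappa}]$. By (2.2), inequality (2.1) holds with $7$ in place of $A$, and hence with $A=8$. ∎

*Proof of (ii).* We have $H(w)\ge\mathbf 1_{\{w>1\}}-2(w^--1)^+$. For any $(A,q,\kappa)$-dominated law, (2.3) and (2.2) give
$$
\mathbb P[W>1]\le\mathbb E\bigl[Ah(Z^-)+2(W^--1)^+\bigr]\le Aq^{-\kappa}\,\mathbb E\min\{W^-,(W^-)^{1+\kappa}\}.
$$
This is the first bound. Integrating it against $(1+\varepsilon)t^\varepsilon\,dt$ gives the second. ∎

Part (iii) is contained in Lemma 11 of Appendix B. The extremal law has two atoms and a Pareto tail of index $1+\varepsilon_*$, on which the inequality in (3.1) is asymptotically tight.

## 4 One learner for every upper tail

A constant-factor loss in $a$ would change the exponent, so an approximate test of Definition 1 does not suffice. Inequality (2.1) has already accumulated all the scales, and a loss in $A$ affects only constants. Our index tests that inequality.

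Given $(A,q,\kappa)$, define for $w\in\mathbb R$ and $z=\langle w\rangle$
$$
\psi(w)=2z-(z^+)^2+Ah(z^-),\qquad g(w)=1-\frac{\psi(w)}{2A}.
$$
After $n$ pulls, arm $i$ *rejects* the level $\theta$ if
$$
\prod_{j=1}^m g\Bigl(\frac{X_{ij}-\theta}t\Bigr)>T^3\qquad\text{for some }m\le n\text{ and }t>0 .
$$
Its index $U_i(n)$ is the infimum of the rejected levels, with $\inf\emptyset=+\infty$. SF-UCB (shortfall UCB) always pulls an arm of largest index, with ties broken in a fixed order. Its actions are invariant under increasing affine maps of the rewards. For $\mathrm{VCV}(a,q)$ we use the inputs $(8,q,\varepsilon_*)$.

**Theorem 4 (Shortfall rates).** Let $a\ge0$ and $0<q\le1/2$.

(i) *Achievability.* If the optimal law is in $\mathrm{VCV}(a,q)$, then for every competitor $i$, every $T\ge3$ and every $0<\varepsilon\le\varepsilon_*$, SF-UCB satisfies
$$
\mathbb E[N_i(T)]\le\frac{\log T}q\Bigl(\frac{32\,s_{i,\varepsilon}}{\Delta_i}\Bigr)^{1/\gamma(\varepsilon)}.
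$$
It also satisfies $\mathbb E[N_i(T)]=O(\log T)$ when all these shortfalls are infinite.

(ii) *Converse.* For all $0<\Delta\le\theta$ there is a bounded nonnegative law $\pi$ of mean $\theta-\Delta$ with the following property. Suppose a strategy is uniformly efficient on all nonnegative two-armed instances with optimal law in $\mathrm{VCV}(a,q)$. Then on $(\delta_\theta,\pi)$,
$$
\liminf_{T\to\infty}\frac{\mathbb E[N_2(T)]}{\log T}\ge\frac1q\Bigl(\frac\theta{32\Delta}\Bigr)^{1/\gamma_*}.
$$

Appendix A proves (i) and Appendix B proves (ii). On nonnegative instances, (i) with $\varepsilon=\varepsilon_*$ and $s_{i,\varepsilon}\le\mu^\star$ matches (ii) up to the constant inside the power.

**Corollary 5 (Downside frontier).** Fix $0<\varepsilon\le1$. There are a strategy and finite constants $C_0,C_1$ such that
$$
\mathbb E[N_i(T)]\le\log T\Bigl[C_0+\Bigl(\frac{C_1\sigma^-_{i,\varepsilon}}{\Delta_i}\Bigr)^{1/\gamma(\varepsilon)}\Bigr]
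$$
for all $T\ge3$ and all competitors in all instances with optimal law in $\mathrm{VCV}(a,q)$ if and only if $\varepsilon\le\varepsilon_*$.

*Proof.* For sufficiency, use $s_{i,\varepsilon}\le2\max\{\Delta_i,\sigma^-_{i,\varepsilon}\}$ in Theorem 4(i). Conversely, such a strategy meets the hypothesis of Theorem 4(ii), where the competitor has downside scale at most $\theta$. Letting $\Delta\downarrow0$ with $\theta$ fixed gives $1/\gamma(\varepsilon)\ge1/\gamma_*$. ∎

The two-sided guarantee need not be given up. After the initialization of VT-UCB, a learner can maximize the smaller of the two indices. When both indices of the optimal arm stay at or above $\mu^\star$, a competitor is pulled only if both of its own indices do. The two counting arguments then apply unchanged, so both bounds hold up to the initialization cost and an additive constant.

## 5 Minimax regret for nonnegative rewards

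For a given strategy, let $\mathcal R_T(a,q)$ be the supremum of $R_T/\mu^\star$ over all nonnegative $K$-armed instances with optimal law in $\mathrm{VCV}(a,q)$. Always $\mathcal R_T(a,q)\le T$.

Fix $L\ge1$ and write $S_{i,n}=X_{i1}+\dots+X_{in}$. The *free-pull index* of arm $i$ after $n$ pulls is
$$
\frac{S_{i,n}}{n-L}\quad\text{if }n>L,\qquad+\infty\quad\text{otherwise}.
$$
It is the empirical mean with $L$ pulls left out of the denominator. The strategy pulls an arm of largest index, and $L$ is its only input.

**Theorem 6 (Minimax rate).** For all $a\ge0$, $0<q\le1/2$, $K\ge2$ and $T\ge3$, the following hold.

(i) *Achievability.* The free-pull strategy has $\mathcal R_T(a,q)\le2KL+32\,T(qL)^{-\varepsilon_*}$.

(ii) *Converse.* Let $B>0$. If a strategy has $R_T\le B\mu^\star$ on all nonnegative instances with a deterministic optimal arm, then
$$
\mathcal R_T(a,q)\ge2^{-15}\,T\min\Bigl\{1,\Bigl(\frac K{qB}\Bigr)^{\varepsilon_*}\Bigr\}.
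$$

(iii) *Rate.* With the infimum taken over all strategies,
$$
2^{-15}\le\frac{\inf\mathcal R_T(a,q)}{T\min\{1,(K/(qT))^{\gamma_*}\}}\le34 .
$$

*Proof of (i).* Let the optimal law be $(A,q,\kappa)$-dominated, and rescale so that $\mu^\star=1$. Let $\Theta\in[0,1]$ be the smaller of $1$ and the infimum, over all $n$, of the optimal arm's index.

At the last pull of arm $i$, its index was at least $\Theta$. Rewards are nonnegative, so $S_{i,N_i(T)}\ge\Theta\,(N_i(T)-1-L)$. This inequality is trivial when $N_i(T)\le L+1$. Summing over the arms shows that the total reward is at least $\Theta T-2KL$. Its expectation is $T-R_T$, so
$$
R_T\le2KL+T\,\mathbb E[1-\Theta]. \tag{5.1}
$$

Fix $0<\delta\le1/2$ and put $\lambda=q(\delta/A)^{1/\kappa}\le1$. For an optimal reward $X$, the variable $W=\lambda(X-1)$ is at least $-\lambda$. Since $e^{-w}\le1-w+H(w)$ for $w\ge-1$, (2.3) and (2.2) give
$$
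\mathbb E[e^{-W}]\le1+Aq^{-\kappa}\lambda^{1+\kappa}=1+\lambda\delta\le e^{\lambda\delta}.
$$
Hence $\exp(\lambda[n(1-\delta)-S_n])$ is a supermartingale, where $S_n$ sums the first $n$ optimal rewards. If $\Theta<1-\delta$, it exceeds $e^{\lambda L(1-\delta)}$ at some $n$. Ville's inequality gives $\mathbb P[1-\Theta>\delta]\le e^{-\lambda L/2}$. The left side is nonincreasing in $\delta$, so
$$
\mathbb E[1-\Theta]\le2\int_0^{1/2}\exp\Bigl(-\frac{qL}2\Bigl(\frac\delta A\Bigr)^{1/\kappa}\Bigr)d\delta
\le2A\,\Gamma(1+\kappa)\Bigl(\frac2{qL}\Bigr)^\kappa\le4A(qL)^{-\kappa}.
$$
Insert this in (5.1) and apply Theorem 3(i). ∎

Parts (ii) and (iii) are proved in Appendix B. The lower bound on the total reward above uses only the nonnegativity of the other arms, so it persists when their rewards are chosen adversarially.

Parts (i) and (ii) also give the cost of not knowing $a$. Fix $K$ and $q$, and let $a_1<a_2$ have critical exponents $\varepsilon_1>\varepsilon_2$. A strategy that is rate-optimal for $a_1$ has $B=O(T^{1/(1+\varepsilon_1)})$, and therefore
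$$
\mathcal R_T(a_2,q)=\Omega\bigl(T^{1-\varepsilon_2/(1+\varepsilon_1)}\bigr).
$$
This exceeds the minimax rate $T^{1-\varepsilon_2/(1+\varepsilon_2)}$ by a power of $T$. The free-pull strategy tuned for $a_1$ attains it for every $a_2>a_1$ at once.

## 6 The visibility scale

**Theorem 7 (Critical exponents along the scale).** Let $0<\bar\varepsilon<1$, $a>0$ and $0<q\le1/2$. Let $\gamma_*\in(0,\gamma(\bar\varepsilon))$ be the unique positive root of
$$
(a\gamma)^{1+\bar\varepsilon}+(1+\bar\varepsilon)\gamma=\bar\varepsilon, \tag{6.1}
$$
and put $\varepsilon_*=\gamma_*/(1-\gamma_*)$. There is $A=A(a,q,\bar\varepsilon)$ such that every law in $\mathcal V_{\bar\varepsilon}(a,q)$ is $(A,q,\varepsilon_*)$-dominated. Theorems 3, 4 and 6 and Corollary 5 hold for $\mathcal V_{\bar\varepsilon}(a,q)$ with these exponents, and with their numerical constants replaced by positive constants depending on $(a,q,\bar\varepsilon)$.

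At $\bar\varepsilon=1$, equation (6.1) reduces to (1.1). For $\bar\varepsilon<1$ there is one new difficulty: $\mu_E$ does not minimize the retained moment of order $1+\bar\varepsilon$. Moving the center at the cost of a constant factor would change the root of (6.1). Appendix C shows instead that the centering errors are summable across scales.

## 7 Consequences and conclusion

Following Do and Nguyen, say that a strategy has *variance budget* $(C_0,C_1)$ if it satisfies $\mathbb E[N_2(T)]\le\log T\,[C_0+(C_1\sigma/\Delta)^2]$ for all $T\ge3$ on every instance $(\delta_\theta,\pi)$ whose competitor $\pi$ has standard deviation $\sigma$ and gap $\Delta$.

**Proposition 8 (Beyond the critical exponent).** Let $\varepsilon_*$ be given by (1.1).

(i) Suppose an integrable law $\pi$ has finite downside scale at exponent $\varepsilon_*$, and
$$
\limsup_{t\to\infty}t^{1+\varepsilon_*}\,\pi((t,\infty))=\infty .
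$$
Then there is $C=C(\pi,a,q)$ such that SF-UCB pulls a competitor with law $\pi$ at most $C\log T$ times in expectation, for every $T\ge3$, every optimal law in $\mathrm{VCV}(a,q)$ and every gap.

(ii) Let $\pi((x,\infty))=x^{-\alpha}$ for $x\ge1$, with $1<\alpha<2$. If $\alpha<1+\varepsilon_*$, part (i) applies. If $\alpha>1+\varepsilon_*$ and $q$ is small enough in terms of $(a,\alpha)$, then every strategy that is uniformly efficient whenever the optimal law is in $\mathrm{VCV}(a,q)$ has
$$
\liminf_{T\to\infty}\frac{\mathbb E[N_\pi(T)]}{\log T}\ge c\,\Delta^{-\alpha/(\alpha-1)}
$$
for all small gaps $\Delta$, where $c=c(a,\alpha)>0$.

(iii) Let a strategy have variance budget $(C_0,C_1)$. Let $\nu$ be integrable and bounded below, with an infinite moment of some order less than $1+(1+16C_1^2)^{-1/2}$. Then the strategy has polynomially growing regret on some instance $(\delta_\theta,\nu)$ in which $\nu$ is optimal.

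The proof is in Appendix D. VT-UCB attains the lower bound in (ii) (Do and Nguyen, 2026, Section 4). So the power of $1/\Delta$ rises toward $1+\sqrt{1+a^2}$ as the Pareto tail gets heavier, and then drops to zero.

The instance lower bound in Section 6 of that paper is proved for visible competitors. It diverges as $\Delta\to0$ whenever the retained variances $v_E$ with $p\le q$ are bounded away from zero, as they are for every Pareto law. By (ii), it cannot hold for all competitors.

**Conclusion.** The visibility constant fixes a tail exponent. Up to that exponent a learner pays only for the downside of its competitors, and for nonnegative rewards the same exponent gives the minimax rate. We have not determined the best constant inside the power in Theorem 4, the sharp dependence of the constants in Theorem 7 on its parameters, or the cost of a Pareto competitor at exactly the critical index.

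## References

S. Agrawal, S. Juneja and W. M. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J. Bather. Randomised allocation of treatments in sequential trials. *Advances in Applied Probability* 12, 1980.

S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory* 59, 2013.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17, 1996.

L. D'Apuzzo and C. Sbordone. Reverse Hölder inequalities: a sharp result. *Rendiconti di Matematica* 10, 1990.

N. T. Do and D. H. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

W. Feller. On regular variation and local limit theorems. *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

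F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica* 130, 1973.

G. Genalti, L. Marsigli, N. Gatti and A. M. Metelli. $(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*, 2024.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

P. S. Griffin. Tightness of the Student $t$-statistic. *Electronic Communications in Probability* 7, 2002.

H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *Journal of Machine Learning Research* 24, 2023.

H. Kesten and R. A. Maller. Divergence of a random walk through deterministic and random subsequences. *Journal of Theoretical Probability* 10, 1997.

A. A. Korenovskii. The exact continuation of a reverse Hölder inequality and Muckenhoupt's conditions. *Mathematical Notes* 52, 1992.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

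W. E. Pruitt. General one-sided laws of the iterated logarithm. *Annals of Probability* 9, 1981.

A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86, 2024.

L. Wei and V. Srivastava. Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters* 5, 2021.

## Appendix A. Proof of Theorem 4(i)

Throughout this appendix the optimal law is $(A,q,\kappa)$-dominated and SF-UCB uses these inputs.

**Lemma 9 (The score).**

(a) We have $1/2\le g\le9/8$, $g(0)=1$ and $|g(w)-g(w')|\le|\langle w\rangle-\langle w'\rangle|$.

(b) After $n$ pulls, arm $i$ rejects $\theta$ if and only if $U_i(n)<\theta$.

(c) For $0<\varepsilon\le\kappa$ and all $w$,
$$
\log g(w)\ge\frac{(w-1)^+-w}A-q^{-\varepsilon}(w^-)^{1+\varepsilon}.
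$$

*Proof.* (a) By (2.2), $-2\le\psi\le A-2$. Since $0\le h'\le2$ almost everywhere, $\psi$ is $2A$-Lipschitz on $[-1,1]$.

(b) The function $y\mapsto\psi(-y)$ has derivative $-2+A(1+\kappa)(y/q)^\kappa$ on $(0,q)$ and $A-2>0$ on $(q,1)$. Also $\psi$ is nondecreasing on $[0,\infty)$. So for some $y_0\in(0,q)$, the function $g$ is nondecreasing to the left of $-y_0$ and nonincreasing to its right.

Given $t>0$ and $\theta'>\theta$, put $t'=t+(\theta'-\theta)/y_0$. For every $x$,
$$
\frac{x-\theta'}{t'}+y_0=\frac t{t'}\Bigl(\frac{x-\theta}t+y_0\Bigr).
$$
Passing from $(\theta,t)$ to $(\theta',t')$ thus moves every argument of $g$ toward $-y_0$ and decreases no factor. Hence rejection of $\theta$ implies rejection of $\theta'$. The rejected set is also open, by continuity of $g$.

(c) The bound $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$ gives $-2A\log g\le\psi+\psi^2/(2A)$. Let $z=\langle w\rangle$. If $z\ge0$, then $\psi^2/(2A)\le2z^2/A\le z^2$. If $z=-y<0$, then $\psi^2\le\max\{4y^2,A^2h(y)^2\}\le A^2h(y)$ by (2.2). In both cases
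$$
\log g(w)\ge-\frac zA-\frac34h(z^-).
$$
Now substitute $z=w-(w-1)^++(w^--1)^+$. Both $(w^--1)^+$ and $h(z^-)$ are at most $q^{-\varepsilon}(w^-)^{1+\varepsilon}$, and $1/A+3/4\le1$. ∎

**Lemma 10 (Counting pulls).** Let $i$ be a competitor. If $\theta\le\mu^\star$ and $t>0$ satisfy $d:=\mathbb E[\log g((X_{i1}-\theta)/t)]>0$, then $\mathbb E[N_i(T)]\le4d^{-1}\log T$.

*Proof.* We first bound the probability that the optimal arm rejects $\mu^\star$. For an optimal reward $X$ and $u>0$, let $Z_u=\langle(X-\mu^\star)/u\rangle$. Put $Z_0=\operatorname{sign}(X-\mu^\star)$ and $Z_\infty=0$. By (2.1), $\mathbb E[g(Z_u)]\le1$ for $0<u\le\infty$.

The function $u\mapsto\mathbb E|Z_u|$ is continuous and nonincreasing on $[0,\infty]$, with values in $[0,1]$. Choose $0=u_0<u_1<\dots<u_T=\infty$ so that it drops by at most $1/T$ between consecutive points. For $u\in[u_{k-1},u_k]$, Lemma 9(a) gives
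$$
g(Z_u)\le G_k(X):=g(Z_{u_k})+|Z_{u_{k-1}}|-|Z_{u_k}|,\qquad\mathbb E[G_k(X)]\le1+1/T .
$$
Along the optimal rewards, $(1+1/T)^{-n}\prod_{j\le n}G_k(X_j)$ is a nonnegative supermartingale. By Ville's inequality and a union bound over $k$, the optimal arm rejects $\mu^\star$ within $T$ pulls with probability at most $e/T^2$. Outside this event its index is always at least $\mu^\star$, by Lemma 9(b).

Let $\tau$ be the first $n$ with $\sum_{j\le n}\log g((X_{ij}-\theta)/t)>3\log T$. After $\tau$ pulls the index of arm $i$ is below $\theta\le\mu^\star$. Hence $N_i(T)\le\tau$ outside the event above. The summands are at most $\log(9/8)<1/8$. So $d<1/8$, and Wald's identity at $\min\{\tau,n\}$, with $n\to\infty$, gives $\mathbb E[\tau]\le(3\log T+1/8)/d$. Therefore
$$
\mathbb E[N_i(T)]\le\frac{3\log T+1/8}d+\frac eT\le\frac{4\log T}d. \qquad∎
$$

*Proof of Theorem 4(i).* Let $0<\varepsilon\le\kappa$ and $s=s_{i,\varepsilon}<\infty$. Take $\theta=\mu^\star$ and $t=q^{-1}(2As^{1+\varepsilon}/\Delta_i)^{1/\varepsilon}$. Lemma 9(c) gives
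$$
d\ge\frac{\Delta_i}{At}-q^{-\varepsilon}\Bigl(\frac st\Bigr)^{1+\varepsilon}=\frac{\Delta_i}{2At}=q\Bigl(\frac{\Delta_i}{2As}\Bigr)^{1/\gamma(\varepsilon)}.
$$
Since $4\le2^{1/\gamma(\varepsilon)}$, Lemma 10 yields
$$
\mathbb E[N_i(T)]\le\frac{\log T}q\Bigl(\frac{4As}{\Delta_i}\Bigr)^{1/\gamma(\varepsilon)}.
$$
By Theorem 3(i) we may take $A=8$ and $\kappa=\varepsilon_*$.

For a merely integrable competitor, note that $\log g$ is $2$-Lipschitz, vanishes at $0$ and has derivative $-1/A$ there. By dominated convergence, $t\,\mathbb E[\log g((X_{i1}-\mu^\star)/t)]\to\Delta_i/A$ as $t\to\infty$. So Lemma 10 applies for large $t$. ∎

## Appendix B. An extremal law and the lower bounds

**Lemma 11 (Extremal law).** Let $0<\bar\varepsilon\le1$, $0<q\le1/2$ and $a\ge0$, with $a>0$ if $\bar\varepsilon<1$. Define $\gamma_*$ and $\varepsilon_*$ by (6.1). There are a nonnegative law $\nu\in\mathcal V_{\bar\varepsilon}(a,q)$ of mean $\mu\le2q$ and, for $M\ge1$, bounded nonnegative laws $\pi_M$ of mean $\mu-2\Delta_M$, such that
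$$
\Delta_M\ge\omega qM^{-\varepsilon_*},\qquad\operatorname{KL}(\pi_M\Vert\nu)\le8\Delta_M/M .
$$
Here $\omega=1/16$ if $\bar\varepsilon=1$, and otherwise $\omega\in(0,1/8]$ depends only on $(a,\bar\varepsilon)$. The function $M\mapsto\Delta_M$ is continuous, equals $\mu/2$ at $M=1$, and tends to $0$. If $a>0$, then $\nu$ has an infinite moment of order $1+\varepsilon_*$.

*Proof.* Write $r=1+\bar\varepsilon$, $\gamma=\gamma_*$ and $\kappa=\varepsilon_*$, and put
$$
\rho=(a\gamma)^r=r(1-\gamma)-1\le1-2\gamma,\qquad\beta=\gamma\rho q/4\le q/32 .
$$
Let $w_1=5q/4$ and $w_0=1-w_1-\beta>1/3$. With $\xi$ uniform on $(0,1)$, define
$$
\nu=w_0\delta_0+w_1\delta_1+\beta\operatorname{Law}(1+\xi^{\gamma-1}).
$$
Its mean is $\mu=w_1+\beta+\beta/\gamma<2q\le1$. If $a>0$, then $\beta>0$, and $(1-\gamma)(1+\kappa)=1$ makes the moment of order $1+\kappa$ infinite.

*Visibility.* Take $E$ with $0<p\le q$ and $b_E>0$, so that $0\le\mu_E<\mu<1$. We have $1\in E$ because $w_1>q$. We have $0\in E$ because all other rewards are at least $1$. So only part of the tail is omitted, and $p=\beta y$ with $0<y\le1$. In particular, no such set exists when $a=0$.

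The omitted mean is largest when the largest values are omitted, which gives
$$
b_E\le\beta\int_0^y(1+v^{\gamma-1})\,dv=\frac\beta\gamma y^\gamma(1+\gamma y^{1-\gamma}).
$$
The two atoms contribute at least
$$
w_0\mu_E^2+w_1(1-\mu_E)^2\ge w_0w_1\ge5q/12\ge3\beta/\rho
$$
to $\sigma_{E,\bar\varepsilon}^r$. On the tail, $X-\mu_E\ge\xi^{\gamma-1}$. Hence
$$
\sigma_{E,\bar\varepsilon}^r\ge\frac{3\beta}\rho+\beta\int_y^1v^{-1-\rho}\,dv=\frac\beta\rho y^{-\rho}(1+2y^\rho).
$$
Using $a^r=\rho/\gamma^r$ and $r-1-\rho=r\gamma$, we get
$$
a^rp^{r-1}\sigma_{E,\bar\varepsilon}^r\ge\Bigl(\frac\beta\gamma y^\gamma\Bigr)^r(1+2y^\rho)\ge b_E^r .
$$
The last step holds because $(1+\gamma y^{1-\gamma})^r\le(1+y^\rho/2)^2\le1+2y^\rho$. Thus $\nu\in\mathcal V_{\bar\varepsilon}(a,q)$.

*The competitors.* Draw $X\sim\nu$ and replace it by $0$ with probability $f(X)=\min\{1,X/M\}$. The resulting law $\pi_M$ lives on $[0,M]$, and
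$$
2\Delta_M=\mathbb E_\nu[Xf(X)]=\mathbb E_\nu\min\{X,X^2/M\}.
$$
This is continuous in $M$, equals $\mu$ at $M=1$, and tends to zero. The density of $\pi_M$ with respect to $\nu$ is $1-f(x)$ for $x>0$ and $1+\mathbb E_\nu[f]/w_0$ at $0$. Bounding KL by the $\chi^2$ divergence,
$$
\operatorname{KL}(\pi_M\Vert\nu)\le\mathbb E_\nu[f^2]+\frac{(\mathbb E_\nu[f])^2}{w_0}\le4\,\mathbb E_\nu[f^2]\le\frac{8\Delta_M}M .
$$

If $a=0$, then $\kappa=1$ and $2\Delta_M=5q/(4M)$, as required. If $a>0$, bound the tail rewards below by $\xi^{\gamma-1}$ and split at $\xi=M^{-1-\kappa}$ to obtain
$$
2\Delta_M\ge\frac{w_1}M+\frac\beta\gamma M^{-\kappa}+\frac\beta{1-2\gamma}\bigl(M^{-\kappa}-M^{-1}\bigr).
$$
The middle term gives $\omega=\rho/8$. If $\bar\varepsilon=1$, then $\rho=1-2\gamma$, and the right side is at least $\frac q4(1-\gamma)M^{-\kappa}\ge\frac q8M^{-\kappa}$. This gives $\omega=1/16$. ∎

Below, $\theta_M=\mu-\Delta_M\le2q$. The point mass $\delta_{\theta_M}$ is better than $\pi_M$ by $\Delta_M$ and worse than $\nu$ by $\Delta_M$.

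*Proof of Theorem 4(ii).* We use the standard information bound (Burnetas and Katehakis, 1996), in the form proved in Appendix B of Do and Nguyen (2026). Suppose two instances differ in one arm, which is suboptimal with law $\pi$ in the first and uniquely optimal with law $\nu$ in the second. A strategy that is uniformly efficient on both has $\liminf_T\mathbb E[N_\pi(T)]/\log T\ge1/\operatorname{KL}(\pi\Vert\nu)$ on the first.

The ratio $\Delta_M/\theta_M$ takes every value in $(0,1]$. After rescaling we may therefore assume $(\theta,\Delta)=(\theta_M,\Delta_M)$. Apply the bound to $(\delta_\theta,\pi_M)$ and $(\delta_\theta,\nu)$. Lemma 11 gives $M\ge(\omega q/\Delta)^{1/\varepsilon_*}$, so the lower limit is at least
$$
\frac M{8\Delta}\ge\frac1{8\omega q}\Bigl(\frac{\omega q}\Delta\Bigr)^{1/\gamma_*}\ge\frac1q\Bigl(\frac{\omega\theta}{2\Delta}\Bigr)^{1/\gamma_*}.
$$
For $\mathrm{VCV}(a,q)$ we have $\omega=1/16$. ∎

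*Proof of Theorem 6(ii).* Take $M=\max\{1,32qB/K\}$ and $\Delta=\Delta_M$. Let $\mathbb P_0$ be the law of the interaction on $(\delta_{\theta_M},\pi_M,\dots,\pi_M)$. The regret there is at most $2qB$, so some arm $j\ge2$ has $\mathbb E_0[N_j(T)]\le4qB/(K\Delta)$.

Let $\mathbb P_1$ correspond to the instance in which arm $j$ has law $\nu$ instead. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$
\operatorname{KL}(\mathbb P_0\Vert\mathbb P_1)=\mathbb E_0[N_j(T)]\operatorname{KL}(\pi_M\Vert\nu)\le\frac{32qB}{KM}\le1 .
$$
The Bretagnolle–Huber inequality (ibid., Theorem 14.2) then gives
$$
\mathbb P_0[N_1(T)\le T/2]+\mathbb P_1[N_1(T)>T/2]\ge\tfrac12e^{-\operatorname{KL}(\mathbb P_0\Vert\mathbb P_1)}\ge\frac1{2e}.
$$
One of the two instances therefore has regret at least $\Delta T/(8e)$. Both have a visible optimal law of mean at most $2q$, so
$$
\mathcal R_T(a,q)\ge\frac{\omega\,TM^{-\varepsilon_*}}{16e}\ge\frac{\omega\,T}{512e}\min\Bigl\{1,\Bigl(\frac K{qB}\Bigr)^{\varepsilon_*}\Bigr\}.
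$$
For $\omega=1/16$ the constant exceeds $2^{-15}$. ∎

*Proof of Theorem 6(iii).* Put $x=K/(qT)$. If $x\ge1$, the upper bound follows from $\mathcal R_T\le T$. Otherwise take $L=x^{\gamma_*-1}/q$ in part (i), for which $KL=Tx^{\gamma_*}$ and $(qL)^{-\varepsilon_*}=x^{\gamma_*}$.

For the lower bound, let $\varrho=\mathcal R_T(a,q)/T$, which is positive by part (ii) with $B=T$. Point masses are visible, so part (ii) also applies with $B=\varrho T$. It gives $\varrho\ge2^{-15}\min\{1,(x/\varrho)^{\varepsilon_*}\}$, and hence $\varrho\ge2^{-15}\min\{1,x^{\gamma_*}\}$. ∎

## Appendix C. Proof of Theorem 7

The upper bounds above were proved for every dominated law, and Appendix B covers every $\bar\varepsilon$. It remains to prove domination.

Write $r=1+\bar\varepsilon$, $\bar\gamma=\gamma(\bar\varepsilon)$, $\kappa=\varepsilon_*$ and $\alpha=1+\kappa<r$. Equation (6.1) says $r-\alpha=\alpha(a\gamma_*)^r$, and $\kappa=\alpha\gamma_*$. As before, take $t=1$, $Y=X-\mu$ and $Z=\langle Y\rangle$. Put $S=\mathbb E[(Z^-)^\alpha]$ and $s=S^{1/\alpha}\le1$. If $s=0$, then $Y=0$ almost surely, so assume $s>0$.

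Let $J_0=0$ and, for $u>0$,
$$
J_u(y)=\begin{cases}(r-1)u^\alpha,&|y|\ge u,\\[2pt]
ryu^\kappa-|y|^ru^{\alpha-r}+2r(y^-)^\alpha,&|y|\le u.\end{cases}
$$
The two expressions again agree at $y=\pm u$, and $|\partial_uJ_u|\le2u^\kappa$. So $G(u)=2rS-\mathbb E[J_u(Y)]$ is absolutely continuous on $[0,1]$. Let $\bar G>0$ be its maximum there.

Write $p=p(u)$ and $b=b(u)$ as in Section 3, and $V=\mathbb E[|Y|^r\mathbf 1_{\{|Y|\le u\}}]$. For $0<u\le1$,
$$
G(u)\ge u^\kappa\bigl(rb-(r-1)up\bigr),\qquad b\le\mathbb E[Z^-]\le s. \tag{C.1}
$$
For almost every $u$, the weighted arithmetic–geometric mean inequality gives
$$
G'(u)=u^{\kappa-1}\bigl[r\kappa b-(r-1)\alpha up-(r-\alpha)u^{1-r}V\bigr]
\le r\kappa u^{\kappa-1}\bigl[b-ap^{\bar\gamma}V^{1/r}\bigr]. \tag{C.2}
$$

*Small levels.* Let $u_q=\inf\{u\ge0:p(u)\le q\}$ and $u_0=\min\{1,\max\{s,u_q\}\}$, so that $u_0\ge s$. Since $J_u(y)\ge-3u^\kappa y^-$ for $|y|<u$,
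$$
G(u)\le4S+u^\kappa\bigl(3s-\bar\varepsilon u\,\mathbb P[|Y|\ge u]\bigr).
$$
For $0<u\le u_0$, either $u\le s$ or $\mathbb P[|Y|\ge u]\ge q$. In both cases the last bracket can be positive only if $u\le3s/(\bar\varepsilon q)$. So $G\le c_1S$ on $[0,u_0]$, where $c_1=4+9/(\bar\varepsilon q)$.

*Large levels.* Let $u_0<u<1$, so that $p\le q$, and suppose that (C.2) holds at $u$ with $G'(u)>0$. The equality in (C.2) gives $b>0$ and $up<(\gamma_*/\bar\gamma)b<b$. By (C.1), $\bar G\ge u^\kappa b\ge u^\alpha p$.

For $E=\{|Y|\le u\}$, Minkowski's inequality gives
$$
\sigma_{E,\bar\varepsilon}\le V^{1/r}+|\mu-\mu_E|\le V^{1/r}+2b .
$$
Visibility then bounds the last bracket of (C.2) by $2ap^{\bar\gamma}b$. Using $b\le s$, $p\le\bar Gu^{-\alpha}$ and $r\kappa\le2$, we obtain
$$
G'(u)\le4as\,\bar G^{\bar\gamma}u^{-1-\eta},\qquad\eta=\alpha(\bar\gamma-\gamma_*)>0 .
$$
This bound is trivial where $G'(u)\le0$.

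*Summation.* Integrate from $u_0\ge s$ and use $1-\eta=\alpha(1-\bar\gamma)$ to get
$$
\frac{\bar G}S\le c_1+\frac{4a}\eta\Bigl(\frac{\bar G}S\Bigr)^{\bar\gamma}.
$$
Since $\bar\gamma<1$, it follows that $\bar G\le c_2S$ for some $c_2=c_2(a,q,\bar\varepsilon)$. Finally, $G(1)=-\mathbb E[rZ-|Z|^r]$ and $Z^2\le\frac2r|Z|^r$. Hence
$$
\mathbb E[2Z-Z^2]\ge-\frac2rG(1)\ge-2c_2S\ge-2c_2\,\mathbb E[h(Z^-)],
$$
which is (2.1) with $A=\max\{8,2c_2\}$. ∎

## Appendix D. Proof of Proposition 8

(i) Let $\pi$ have mean $\mu_\pi$ and downside scale $\sigma^-$ at exponent $\varepsilon_*$. Take $\theta=\mu_\pi$ in Lemma 10. By Lemma 9(c),
$$
d\ge\tfrac18\,\mathbb P[X-\mu_\pi>2t]-q^{-\varepsilon_*}(\sigma^-/t)^{1+\varepsilon_*}.
$$
The hypothesis makes this positive for some $t$. Neither $t$ nor $d$ depends on the optimal arm.

(ii) The first statement is immediate. For the second we use the polynomial-tail lower bound of Do and Nguyen (2026, Section 6). It assumes $q\le1/4$ and an infinite-variance competitor $\pi\in\mathrm{VCV}(a',2q)$, with $a'<a$, such that $v_E\ge\underline v\,p^{-(2-\alpha)/\alpha}$ whenever $0<p\le q$. It concludes that, for small $\Delta$, the lower limit is at least
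$$
\frac12\Bigl(\frac{(a-a')\sqrt{\underline v}}{2\Delta}\Bigr)^{\alpha/(\alpha-1)}.
$$

To check the hypotheses, write $X=\xi^{\gamma-1}$ with $\xi$ uniform and $\gamma=1-1/\alpha\in(\gamma_*,1/2)$. Every $E$ with $0<p\le1/2$ satisfies
$$
b_E\le\frac{p^\gamma}\gamma,\qquad v_E\ge\frac{p^{2\gamma-1}-1}{1-2\gamma}-\frac2{\gamma^2}.
$$
As $p\to0$, the resulting upper bound on $b_E/\sqrt{pv_E}$ tends to $\sqrt{1-2\gamma}/\gamma$. This is less than $\sqrt{1-2\gamma_*}/\gamma_*=a$. Since $2\gamma-1=-(2-\alpha)/\alpha$, both hypotheses hold for some $a'<a$, with $\underline v=1/2$, for all small $q$.

(iii) The lower partial moments of $\nu$ are finite. By Theorem 3(ii), $\nu$ lies in no class $\mathrm{VCV}(4C_1,q)$. The law-by-law converse of Do and Nguyen (2026, Section 3) applies to every integrable law outside $\mathrm{VCV}(4C_1,\min\{1/2,1/(8C_0)\})$. It provides $\theta$ below the mean of $\nu$, $c>0$ and $\eta<1$ such that the strategy has $R_T\ge cT^{1-\eta}$ on $(\delta_\theta,\nu)$ for all large $T$. ∎
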